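# THE WEAKEST FALSE DETECTION SUFFICES: A SHORT PROOF OF BLOCK CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block calibration selects detections with an expected false fraction of at most $\alpha$, averaged over queries, whenever whole images are exchangeable. The known proof bounds the error of each query by normalized evidence and then computes the expectation of a random ratio. We prove the same theorem without either step. Let each image take a turn as the test image, and consider the weakest false detection released in any turn. The threshold passed by this one detection bounds the total error of all turns. The proof is one chain of inequalities, uses no outside result, and needs no separate treatment of vanishing denominators. It also gives the maximum-reference and cluster guarantees.

## 1 INTRODUCTION

An open-vocabulary detector answers a text query with a list of scored boxes, and some of these boxes are wrong. Controlling the resulting error is delicate because the boxes are dependent and the length of the list depends on their scores. Anonymous (2027), called the *source paper* below, introduces block calibration for this problem. Its main result, Proposition 1 there, controls the false discovery rate averaged over queries and assumes only that whole images are exchangeable.

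The source proof, the simplest one we know, joins two standard arguments. The first bounds the false fraction of the e-value Benjamini–Hochberg rule (e-BH) by the null evidence (Wang & Ramdas, 2022; Wang, 2022). The second shows that one of $n+1$ exchangeable nonnegative variables has expected share at most $1/(n+1)$ of their sum (Vovk, 2020; Balinsky & Balinsky, 2024). A change of denominator connects the two, and the cases in which either denominator vanishes are checked separately.

We instead adapt the classical argument for rank tests: to count the rejections, look at the least extreme point rejected. Detections from different queries face different thresholds and incur different losses, so the question is how to rank them. The answer is to rank a false detection by the evidence it adds to the calibration denominator per unit of error it causes. This ratio is exactly the quantity that e-BH thresholds. If $t$ is its minimum, $L$ is the total error, and $D$ is the denominator faced by the minimizer, the proof reads

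$$tL\le D\le \alpha(n+1)\,t .$$

Section 3 gives this proof in full, with the original rule, assumptions, and constant. It also derives the other guarantees in the source paper's main text. Section 4 compares the two proofs, and Appendix B credits the ideas used.

## 2 PROBLEM SETUP

All statements are conditional on the fitting data, which fix the detector, its preprocessing, and a score map $\phi:\mathbb R\to[0,\infty)$. A *block* $Z_i$ consists of an image, its $Q$ queries, and its annotations. Block $0$ is tested, and blocks $1,\dots,n$ are used for calibration.

One measurable map turns every block into $Q$ finite *families* of candidates. Family $(i,q)$ has $K_{iq}\ge0$ candidates. Candidate $k$ has score $S_{iqk}$ and *evidence* $w_{iqk}=\phi(S_{iqk})$. The annotations determine the set $H_{iq}$ of incorrect, or *null*, candidates. Sizes, scores, and labels within a block may depend on one another in any way.

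A *false release* is a released null candidate. For released sets $\mathcal R_{iq}$, define the false discovery proportion and its query average by

$$\mathrm{FDP}_{iq}=\frac{|\mathcal R_{iq}\cap H_{iq}|}{\max(|\mathcal R_{iq}|,1)},\qquad F_i=\frac1Q\sum_{q=1}^Q\mathrm{FDP}_{iq}. \tag{1}$$

The mean-family false discovery rate (FDR) is $\mathbb E F_0$. Its target $\alpha\in(0,1)$ is fixed in advance.

## 3 METHOD

### 3.1 Block calibration and its proof

We recall the source paper's rule, written for an arbitrary test block $j$. With empty sums equal to zero, put

$$A_{iq}=\sum_{k\in H_{iq}}\frac{w_{iqk}}{K_{iq}},\qquad T_{iq}=\sum_{k=1}^{K_{iq}}\frac{w_{iqk}}{K_{iq}},\qquad D_j=\frac1Q\sum_{q=1}^Q\Big(T_{jq}+\sum_{i\ne j}A_{iq}\Big). \tag{2}$$

The source paper writes $D_0$ as $U_0+C$. In words, $D_j$ adds up $w/(QK)$ over all candidates of block $j$ and all null candidates of the other blocks. In particular, *every null candidate appears in every $D_j$.*

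Test candidates receive scores $E=(n+1)w/D_j$, or $E=0$ if $D_j=0$. In a family of size $K$, sort the scores in decreasing order. The rule releases the top $r$ candidates, where $r$ is the largest rank with $E_{(r)}\ge K/(\alpha r)$. It releases nothing if no rank qualifies. Maximality of $r$ means that a tie is never split.

A released candidate thus has $E\ge K/(\alpha r)>0$. In terms of its evidence $w$, this says

$$0<D_j\le\alpha(n+1)\,\frac{rw}{K}. \tag{3}$$

**Theorem 1 (Mean-family control; Proposition 1 of the source paper).** *If $Z_0,\dots,Z_n$ are exchangeable, then $\mathbb E F_0\le\alpha$.*

**Proof.** Run the rule $n+1$ times, testing each block against the other $n$, and let $L=F_0+\dots+F_n$. The rule ignores the order of the calibration blocks, so exchangeability gives $\mathbb E L=(n+1)\,\mathbb E F_0$. It suffices to show that $L\le\alpha(n+1)$ always holds. We may assume that some run makes a false release, since otherwise $L=0$.

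Let a false release $c$ have evidence $w_c$, in a family with $K_c$ candidates and $r_c$ releases. By (1), it contributes $1/(Qr_c)$ to $L$. Let $t$ be the minimum of $r_cw_c/K_c$ over the false releases of all runs, attained in run $j$. Summing over these releases,

$$tL=\sum_c\frac{t}{Qr_c}\;\le\;\sum_c\frac{w_c}{QK_c}\;\le\;D_j\;\le\;\alpha(n+1)\,t. \tag{4}$$

The first inequality is the choice of $t$. The second holds because every null candidate appears in $D_j$. The third is (3) for the minimizer, which also gives $t>0$. Divide by $t$. ∎

For several test images, each exchangeable with the calibration blocks, linearity gives the same bound for their average error.

**The worst query in an image.** The source paper's *maximum-reference* rule uses, for family $(j,q)$, the denominator

$$D_{jq}=T_{jq}+\sum_{i\ne j}\max_{q'}A_{iq'}$$

in place of $D_j$. Let $\mathrm{pFDP}_0$ be the false fraction among all releases in block $0$, taken to be zero if there are none.

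**Corollary 1 (Worst-family and pooled control; Corollary 1 of the source paper).** *For exchangeable blocks, the maximum-reference rule has $\mathbb E\,\mathrm{pFDP}_0\le\mathbb E\max_q\mathrm{FDP}_{0q}\le\alpha$.*

**Proof.** In each run $i$, keep one family $q_i$ with the largest FDP, and let $L=\sum_i\mathrm{FDP}_{iq_i}$. If $L>0$, choose $t$ and $j$ as before, using only false releases in the kept families. Then $t>0$ and

$$tL\le\sum_c\frac{w_c}{K_c}\le\sum_iA_{iq_i}\le D_{jq_j}\le\alpha(n+1)\,t.$$

Hence $L\le\alpha(n+1)$, and exchangeability gives the bound on the maximum. When anything is released, $\mathrm{pFDP}_0$ is an average of the $\mathrm{FDP}_{0q}$ weighted by release counts, so it is at most their maximum. ∎

### 3.2 Which detections are released

Sort the evidence in a nonempty test family in decreasing order. When $D_0>0$, substituting the definition of $E$ gives

$$E_{(k)}\ge\frac{K}{\alpha k}\quad\Longleftrightarrow\quad\frac{k\,w_{(k)}}{K}\ge\frac{D_0}{\alpha(n+1)}. \tag{5}$$

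The number of releases is the largest $k$ satisfying (5), or zero if there is none. It therefore reaches a given $r\ge1$ exactly when some $k\ge r$ satisfies (5). This is the exact release condition, Theorem 1 of the source paper.

**Clusters.** The source paper also groups overlapping boxes by a fixed measurable procedure. A cluster receives the mean evidence of its members and is null when all its members are null.

**Corollary 2 (Cluster control; Proposition 2 of the source paper).** *Theorem 1 and Corollary 1 hold with clusters in place of candidates.*

**Proof.** Both proofs use only that a common map turns each block into $Q$ finite families with nonnegative evidence and null labels. Clustering is such a map. ∎

The same observation covers the general prediction families of the source paper's Appendix A.1.

## 4 COMPARISON OF THE PROOFS

With $B_i=Q^{-1}\sum_qA_{iq}$, the source proof establishes

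$$\mathrm{FDP}_{0q}\le\frac{\alpha}{K_{0q}}\sum_{k\in H_{0q}}E_{0qk},\qquad F_0\le\frac{\alpha(n+1)B_0}{\sum_iB_i},\qquad \mathbb E\,\frac{B_0}{\sum_iB_i}\le\frac1{n+1}. \tag{6}$$

Our proof neither uses nor derives these three statements. Table 1 sets it against the complete arguments in the source paper's Appendices A.1 and B.

Table 1: What each proof requires.

| | Source proof | This proof |
|---|---|---|
| Threshold is applied to | every false release | one false release |
| Intermediate results | the three bounds in (6) | $L\le\alpha(n+1)$ |
| Exchangeability is applied to | auxiliary ratios | the errors themselves |
| Degenerate cases | empty family; $D_0=0$; $\sum_iB_i=0<D_0$ | no false release |
| Maximum reference also needs | monotonicity of $a/(a+C)$, in three cases | one kept family per image |

The last step of each proof loses nothing in the constant, as the following example shows.

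**Example 1 (The bound is attained).** *Take $Q=1$, $n=19$, and $\alpha=0.1$, and place twenty fixed images in uniformly random order. Two images each have a single null candidate of evidence $1$, and the others have no candidates. Every $D_j$ equals $2$, and each candidate is released when its image is tested. Thus $t=1$ and $L=2$, equality holds throughout (4), and $\mathbb E F_0=\alpha$.*

The two arguments also differ in reach. Appendix A applies the minimum argument to a rule that releases everything block e-BH does. That rule keeps the guarantee even though the middle bound of (6) fails for it.

## 5 DISCUSSION AND CONCLUSION

Block calibration is valid because a null candidate contributes to the denominator whichever image is tested. The weakest false release therefore had to pass a threshold that already counted all the others. Candidate counts and dependence play no role, since (4) holds for each fixed collection of images.

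The source proof is already short, so the saving in length is modest. The simplification is that one comparison replaces two lemmas, the step connecting them, and their boundary cases. The source argument does give a by-product that ours does not: an expectation bound on the null evidence itself. That bound is useful for averaging evidence across runs, but it is not part of the theorem.

## SUPPLEMENTARY MATERIAL

The proofs in Section 3 are complete and do not depend on these appendices.

## A A LARGER RELEASE RULE

For $t>0$, let $\mathcal R_{iq}(t)$ consist of the top $r$ candidates of family $(i,q)$, where $r$ is the largest rank with $r\,w_{iq(r)}/K_{iq}\ge t$. The set is empty if no rank qualifies. These sets shrink as $t$ grows. By (5), block e-BH releases $\mathcal R_{0q}(t)$ at $t=D_0/(\alpha(n+1))$ whenever $D_0>0$.

Let $g_{iq}(t)$ be the largest FDP of $\mathcal R_{iq}(u)$ over $u\ge t$, and set

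$$G_j(t)=\frac1Q\sum_q\Big(\mathbf 1\{\mathcal R_{jq}(t)\ne\emptyset\}+\sum_{i\ne j}g_{iq}(t)\Big).$$

This quantity uses no labels from block $j$. Call $t$ *feasible* for run $j$ if $G_j(t)\le\alpha(n+1)$. Every sufficiently large $t$ is feasible. In each family, the *envelope rule* releases the union of $\mathcal R_{jq}(t)$ over feasible $t$. The sets are nested and take finitely many values, so a single feasible $t_j$ attains these unions for all $q$.

This rule is a version of conformal risk control with monotonized losses (Angelopoulos et al., 2024). Its bound on the test loss depends on the threshold, as in Yeh et al. (2025), and on the test candidates. Its role here is to compare the two proofs.

**Proposition 1 (Containment and control).** *The envelope rule releases every candidate that block e-BH releases. For exchangeable blocks, it satisfies $\mathbb E F_0\le\alpha$.*

**Proof.** Suppose $u\ge t$ and $\mathcal R_{iq}(u)$ has $r\ge1$ members. Each member has $w/K_{iq}\ge t/r$. Summing over all members gives $T_{iq}\ge t$. Summing over null members shows that $A_{iq}$ is at least $t$ times the FDP of the set. Hence $tG_0(t)\le D_0$ for every $t>0$. If $D_0>0$, the threshold $D_0/(\alpha(n+1))$ is therefore feasible. If $D_0=0$, block e-BH releases nothing. This proves containment.

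For control, test each block in turn and let $t_j$ be the smallest of $t_0,\dots,t_n$. For $i\ne j$ we have $\mathrm{FDP}_{iq}\le g_{iq}(t_j)$, and $\mathrm{FDP}_{jq}\le\mathbf 1\{\mathcal R_{jq}(t_j)\ne\emptyset\}$. Thus $\sum_iF_i\le G_j(t_j)\le\alpha(n+1)$, and exchangeability finishes the proof. ∎

Now change the two evidence values in Example 1 to $1$ and $100$, and test the image with evidence $1$. Block e-BH withholds its candidate because $1<101/2$. The envelope rule releases it because $G_0(1)=2$. The containment is therefore strict. In this run $F_0=1$, whereas the middle bound of (6) would give $2/101$.

## B ADDITIONAL RELATED WORK

**Leave-one-out symmetry.** Reducing an expected loss to a deterministic sum of held-out losses is standard in conformal prediction (Vovk et al., 2005). Angelopoulos (2026) uses this symmetry for non-monotone losses. Bai & Ramdas (2026, Lemma 3.1) show that, for symmetric rules, the deterministic bound is equivalent to validity under all exchangeable laws. The first paragraph of our proof is this known reduction.

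**The least extreme rejection.** Examining the least extreme rejected point is the classical way to show that permutation and conformal p-values are valid. Harrison (2012) proves a weighted form of that rank inequality. Our contribution is to apply this argument to false releases from different families and runs, ranked by $rw/K$, which gives (4).

**E-values and grouped data.** Inequality (3) restates the self-consistency of e-BH (Blanchard & Roquain, 2008; Wang & Ramdas, 2022). The source proof is close to the compound e-value approach described by Ignatiadis et al. (2024). Lee & Ren (2025) construct conformal e-values for groups of random size. They assume exchangeability within groups and group sizes independent of the observations, neither of which block calibration requires.
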